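# Change-point estimation from indirect observations: an elementary proof of the minimax rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goldenshluger, Juditsky, Tsybakov and Zeevi found the minimax rate for locating a singularity of a signal observed indirectly in white noise. We give a short proof of their main theorem, for their own estimator. Once the periodogram is centered, the error obeys a pathwise bound whose expectation is controlled by Jensen's inequality. No Gaussian process theory and no peeling argument are needed. We also recover their other rates, and remove a logarithmic factor which they expected to be superfluous.

## 1 Introduction

Three questions lead to the model studied here. In each, a periodic function is observed in Gaussian white noise of level $\varepsilon$, and one seeks a location $\theta$ and an amplitude $a$.

**Problem 1.** [*Jump in a derivative.*] The derivative of order $\alpha$ of the function jumps by $a$ at $\theta$ and is otherwise smooth.

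**Problem 2.** [*Blurred jump.*] The function is the convolution of a known kernel with a signal that has such a jump.

**Problem 3.** [*Unknown delay.*] The function is $aS(\cdot-\theta)+q$, where $S$ is known and $q$ is unknown but smoother than $S$.

For a directly observed jump, Korostelev (1987) obtained the rate $\varepsilon^2$. Neumann (1997) found the optimal rates in density deconvolution under a Lipschitz condition. Goldenshluger, Tsybakov and Zeevi (2006) reached higher smoothness by locating a zero of a smoothed derivative. Cheng and Raimondo (2008), Wishart and Kulik (2010) and Bengs and Holzmann (2019) developed this technique for regression.

Goldenshluger, Juditsky, Tsybakov and Zeevi (2008), henceforth GJTZ, treated Problems 1–3 in one sequence model. Their central result, Theorem 3, states that a zero of the derivative of a windowed periodogram attains the minimax rate. The proof uses a term-by-term expansion of this derivative, Talagrand's inequality for Gaussian suprema, a six-part lemma on the Fejér kernel, two rounds of localization, and peeling over dyadic shells. We know of no shorter proof in the literature.

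Our proof rests on one normalization. After centering and rescaling the window, all frequencies lie in $[-1,1]$, so differentiation does not increase the variance of the noise. The maximum of the noise near $\theta$ is then dominated by an *average* of moduli of Gaussian variables, and convexity controls it. With high probability this average bounds the estimation error itself, so one can integrate the bound directly.

The zero-crossing estimator, the amplitude estimator, and the use of the nuisance to cancel low frequencies in lower bounds are taken from GJTZ. The other ingredients are classical. Linearizing the derivative of the periodogram is standard in frequency estimation (Hannan (1973)). Bounding a maximum through the integral of a derivative is the Sobolev argument used by Gallagher (1967). The lower bounds follow Le Cam's method and the second moment method for mixtures (Tsybakov (2004), Ingster and Suslina (2003)).

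Section 2 describes the model and Section 3 states the results. The whole proof of the main theorem is in Sections 4.1 and 4.2. Sections 4.3–4.5 and the Appendix prove the complementary results.

## 2 Sequence space formulation

Problems 1 and 2 are instances of Problem 3, with $S$ an integrated or blurred saw-tooth. Dividing the $k$th Fourier coefficient of the data by that of $S$ gives

$$y_k=ae^{2\pi ik\theta}+g_k+\varepsilon\sigma_k\xi_k,\qquad k\ge1. \tag{1}$$

Here $a\in\mathbf R$, $\theta\in\mathbf T=\mathbf R/\mathbf Z$ and $0<\varepsilon<1$. The variables $\Re\xi_k,\Im\xi_k$ are independent standard normal, and $(\sigma_k)$ is known. The nuisance $g$ lies in

$$G_s(L)=\Big\{g:\ \sum_{k\ge1}k^{2s}|g_k|^2\le L^2\Big\},\qquad s>-1/2.$$

The following condition is in force throughout.

**Assumption (A).** There are $\beta>1/2$ and $0<\underline\sigma\le\bar\sigma$ such that $\underline\sigma k^\beta\le|\sigma_k|\le\bar\sigma k^\beta$ for all $k$.

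In Problem 1, for example, $\beta=\alpha+1$.

## 3 Main results

### 3.1 Preliminaries

**Risks.** Let $d$ be the distance on $\mathbf T$. Put

$$R_\theta[\hat\theta]=\sup_{\theta,\ g\in G_s(L)}\big(E\,d(\hat\theta,\theta)^2\big)^{1/2},\qquad R_a[\hat a]=\sup_{a,\ \theta,\ g\in G_s(L)}\big(E(\hat a-|a|)^2\big)^{1/2}.$$

The first risk depends on $a\neq0$. The infima over all estimators are denoted by $R_\theta^*$ and $R_a^*$.

**Rates.** Write $\ell=\sqrt{\ln\varepsilon^{-1}}$ and, for $x>0$,

$$n(x)=(L/x)^{\frac1{\beta+s}},\qquad r(x)=L\,n(x)^{-s-1/2}=x\,n(x)^{\beta-1/2}=L^{\frac{2\beta-1}{2\beta+2s}}x^{\frac{2s+1}{2\beta+2s}}.$$

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\beta,s$ and may change between occurrences. "For small $\varepsilon$" means for $\varepsilon\le\varepsilon_0(\beta,s,L,\underline\sigma,\bar\sigma)$. In particular, $\varepsilon_0$ does not depend on $a$.

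**Contrasts.** As in GJTZ, let

$$\hat J_N(t)=\Big|\sum_{k=N+1}^{2N}y_ke^{-2\pi ikt}\Big|^2,\qquad \hat H_N=-\hat J_N'.$$

### 3.2 Change-point estimation

**The estimator of GJTZ.** Join a global minimizer and a global maximizer of $\hat H_N$ by a shortest arc, and let $\hat\theta_N$ be any zero of $\hat H_N$ on that arc. A zero exists because $\hat H_N$ is continuous and has mean zero. The window is

$$N_\theta=\min\Big\{N:\ \varepsilon\Big[\sum_{k=N+1}^{2N}(N^4+N^2k^2)|\sigma_k|^2\Big]^{1/2}\ge2LN^{5/2-s}\Big\}. \tag{2}$$

GJTZ impose a bound on $\varepsilon$ which forces $N_\theta\ge6$. We only need $N_\theta\ge4$.

**Theorem 1** (GJTZ, Theorem 3). *Let $\beta>3/2$ and $N_\theta\ge4$. There are $c,C$ such that the condition*

$$|a|\ge c\,L^{\frac{2\beta-1}{2\beta+2s}}(\bar\sigma\varepsilon)^{\frac{2s+1}{2\beta+2s}}\sqrt{\ln\varepsilon^{-1}} \tag{3}$$

*implies, for small $\varepsilon$,*

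$$R_\theta[\hat\theta_{N_\theta}]\le C\,|a|^{-1}L^{\frac{2\beta-3}{2\beta+2s}}(\bar\sigma\varepsilon)^{\frac{2s+3}{2\beta+2s}}. \tag{4}$$

*For all remaining $\varepsilon\in(0,1)$, (4) holds with $C$ depending also on $L,\underline\sigma,\bar\sigma$.*

**An estimator for $\beta\le3/2$.** Let $N_j=2^j\lceil n(\bar\sigma\varepsilon\ell)\rceil$ and $\rho_j=3/(4\pi N_j)$. Let $t_0$ maximize $\hat J_{N_0}$ on $\mathbf T$. For $j\ge1$, let $t_j$ maximize $\hat J_{N_j}$ on the arc $d(t,t_{j-1})\le\rho_{j-1}$. The steps are summable, so $\tilde\theta=\lim_j t_j$ exists. Coarse-to-fine refinement is a familiar idea in frequency estimation; see, for instance, Christlieb, Lawlor and Wang (2013).

**Theorem 2.** *Let $1/2<\beta\le3/2$. There are $c,C$ depending only on $\beta$ such that, for small $\varepsilon$ and $|a|\ge c\,r(\bar\sigma\varepsilon\ell)$,*

$$R_\theta[\tilde\theta]\le C\,(\bar\sigma\varepsilon/|a|)^{2/(2\beta-1)}.$$

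**Lower bounds.** The next result corresponds to Theorems 5 and 6 of GJTZ.

**Theorem 3.** *There is $c$ such that the following hold for small $\varepsilon$.*

*(i) If $\beta>3/2$, then $R_\theta^*\ge c\min\big\{1,\ |a|^{-1}L^{\frac{2\beta-3}{2\beta+2s}}(\underline\sigma\varepsilon)^{\frac{2s+3}{2\beta+2s}}\big\}$.*

*(ii) Let $\delta=\underline\sigma\varepsilon/|a|\le1/3$. Then $R_\theta^*\ge c\,\delta^{2/(2\beta-1)}$ if $\beta<3/2$, and $R_\theta^*\ge c\,\delta/\sqrt{\ln\delta^{-1}}$ if $\beta=3/2$.*

*(iii) If $0<|a|\le c\,r(\underline\sigma\varepsilon\ell)$, then $R_\theta^*\ge1/9$.*

**Remarks:**

1. GJTZ write the loss as $|\hat\theta-\theta|$ with $\theta\in[0,1]$. This has to be read modulo 1, since $\theta=0$ and $\theta=1$ give the same data. For $1/N_\theta\le\theta\le1-1/N_\theta$, our proof applies unchanged with ordinary distances and intervals.

2. GJTZ state (3) and (4) with constants depending only on $\beta,s$ over their whole range of $\varepsilon$. Some qualification, such as the one in Theorem 1, is unavoidable. Take $L=1$ and $\sigma_k=(\delta/\varepsilon)k^\beta$ with $\delta$ small. The data, their restriction on $\varepsilon$, and (4) depend only on $\delta$, while (3) becomes void as $\varepsilon\uparrow1$. So (4) would hold for every $a\ne0$, contradicting Theorem 3(iii) as $\delta\to0$. A version uniform in $\varepsilon$ and $L$ does hold: replace $\ln\varepsilon^{-1}$ by $\ln N_\theta$ in (3), and let $c,C$ depend also on $\bar\sigma/\underline\sigma$. It follows at once from Proposition 1 and (9) below.

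3. Theorem 2 gives the bound of Theorem 4 of GJTZ, for a different estimator and without the logarithmic factor. With Theorem 3(ii), it determines the minimax rate for $1/2<\beta<3/2$, as they anticipated. Rates free of logarithms were known in related settings: see Korostelev (1987), Neumann (1997) and, without a nuisance, Boysen and Munk (2008).

4. Theorem 1 also holds for a global maximizer of $\hat J_{N_\theta}$; see the note after Proposition 1. This corrects Remark 3 in Section 3.3 of GJTZ, which calls that estimator suboptimal.

### 3.3 Jump amplitude estimation

GJTZ use $\hat a_N=N^{-1}\max_t\hat J_N(t)^{1/2}$ with the window

$$N_a=\min\Big\{N:\ \varepsilon\ell\Big[2\sum_{k=N+1}^{2N}|\sigma_k|^2\Big]^{1/2}\ge\tfrac{\sqrt3}2LN^{1/2-s}\Big\}.$$

**Theorem 4** (cf. GJTZ, Theorems 1 and 2). *For small $\varepsilon$,*

$$c\,r(\underline\sigma\varepsilon\ell)\le R_a^*\le R_a[\hat a_{N_a}]\le C\,r(\bar\sigma\varepsilon\ell).$$

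## 4 Proofs of main results

### 4.1 Preliminary results

Fix $N$. In this subsection all sums run over $N<k\le2N$. The bias and noise levels are

$$b=b_N=LN^{-s-1/2},\qquad v=v_N=\frac\varepsilon N\Big(2\sum|\sigma_k|^2\Big)^{1/2}.$$

Parametrize $\mathbf T$ by $t=\theta+u/(\pi N)$, $|u|\le\pi N/2$, and center the frequencies by setting $\omega_k=(2k-3N-1)/N\in[-1,1]$. Removing a factor of modulus one from the sum defining $\hat J_N$, we get

$$\hat J_N(t)=N^2|aD(u)+Z(u)|^2, \tag{5}$$

where

$$D(u)=\frac1N\sum e^{-i\omega_ku}=\frac{\sin u}{N\sin(u/N)},\qquad Z(u)=\frac1N\sum(g_k+\varepsilon\sigma_k\xi_k)e^{-2\pi ik\theta-i\omega_ku}.$$

The function $D$ is real and even, $D(0)=1$, and $|D|,|D'|\le1$. Put $W=|Z|+|Z'|$.

**Lemma 1.** *There are random variables $\zeta,\zeta_*\ge0$ with $Ee^{\zeta^2}\le2$ and $Ee^{\zeta_*^2}\le2N$ such that*

$$\max_{|u|\le3}W(u)\le3b+20v\zeta,\qquad\max_{|u|\le\pi N/2}W(u)\le3b+20v\zeta_*.$$

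*Proof.* In the window, $k^{-2s}\le2N^{-2s}$. By the Cauchy–Schwarz inequality, $g$ therefore contributes at most $2N^{-1}\sum|g_k|\le2\sqrt2\,b\le 3b$ to $W$.

Let $X$ be the random part of $Z$. Since $|\omega_k|\le1$, each of $X(u),X'(u),X''(u)$ is a circular complex Gaussian variable $Y$ with $E|Y|^2\le v^2$. As $|Y|^2$ is exponentially distributed, $E\exp(|Y|^2/(2v^2))\le2$. For an interval $I$ of length 6 with midpoint $u_0$,

$$\max_I\,(|X|+|X'|)\le|X(u_0)|+|X'(u_0)|+\int_I(|X'|+|X''|)\,du=:20v\,\zeta_I.$$

The weights on the right total 14, and $14\sqrt2<20$. So $\zeta_I$ is at most an average of variables $|Y|/(\sqrt2\,v)$, and Jensen's inequality gives $Ee^{\zeta_I^2}\le2$. Take $\zeta=\zeta_{[-3,3]}$, and let $\zeta_*$ be the maximum of $\zeta_I$ over $N$ such intervals covering $|u|\le\pi N/2$. ∎

**Lemma 2.** *Let $N\ge4$, $\gamma=(\sin3)/3>0$ and $h=-DD'$, so that $h$ is odd.*

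*(i) For $0\le u\le3$ we have $D(u)\ge\gamma$ and $-D'(u)\ge\gamma u/4$. Hence $h(u)\ge\gamma^2u/4$.*

*(ii) For $3\le u\le\pi N/2$ we have $|D(u)|\le0.4$ and $|h(u)|\le0.15$. Moreover, $h(\pi/2)\ge0.2$.*

*Proof.* (i) We use $(\sin x)/x\ge\gamma$ for $|x|\le3$. It gives $D(u)\ge(\sin u)/u\ge\gamma$ and

$$-D'(u)=\frac1N\sum\omega_k\sin(\omega_ku)\ge\frac{\gamma u}N\sum\omega_k^2=\frac{\gamma u}3(1-N^{-2})\ge\frac{\gamma u}4.$$

(ii) With $p=N\sin(u/N)$,

$$D=\frac{\sin u}p,\qquad h=\frac{\sin^2u\,\cos(u/N)}{p^3}-\frac{\sin2u}{2p^2}.$$

On the stated range, $p\ge N\sin(3/N)\ge3\sin1>2.5$. So $|D|\le0.4$ and $|h|\le0.064+0.08<0.15$. At $u=\pi/2$ we have $p\le\pi/2$, so $h\ge(2/\pi)^3\cos(\pi/8)>0.2$. ∎

**Proposition 1.** *Let $N\ge4$ and $|a|\ge10^4(b+v\sqrt{\ln N})$. Then, with an absolute constant $C_0$,*

$$R_\theta[\hat\theta_N]\le C_0\,\frac{b+v}{|a|N}.$$

*Proof.* By (5), $\hat H_N(t)$ is a positive multiple of

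$$\hat h(u)=-\Re\big[(D+\bar Z/a)(D'+Z'/a)\big](u).$$

Let $x=|a|/(4000v)$ and $\mathcal A=\{\zeta_*\le x\}$. On $\mathcal A$, Lemma 1 gives $W\le|a|/100$ on the whole circle, and therefore

$$|\hat h-h|\le W/|a|+W^2/a^2\le2W/|a|\le0.02. \tag{6}$$

By Lemma 2(ii), $\hat h(\pi/2)\ge0.18$ and $\hat h(-\pi/2)\le-0.18$, while $|\hat h(u)|\le0.17$ for $|u|\ge3$. So both global extrema of $\hat h$ lie in the arc $|u|\le3$. This arc has length $6/(\pi N)<1/2$, so it also contains $\hat\theta_N$.

Let $\hat u$ be the coordinate of $\hat\theta_N$. Since $\hat h(\hat u)=0$, Lemma 2(i), (6) and Lemma 1 give, on $\mathcal A$,

$$\frac{\gamma^2\pi N}4\,d(\hat\theta_N,\theta)=\frac{\gamma^2}4|\hat u|\le|h(\hat u)|\le\frac{2W(\hat u)}{|a|}\le\frac{6b+40v\zeta}{|a|}. \tag{7}$$

Off $\mathcal A$ we use $d\le1$. Since $x^2\ge6\ln N$, Markov's inequality gives

$$P(\mathcal A^c)\le2Ne^{-x^2}\le2N^{-2}e^{-x^2/2}\le\frac2{(Nx)^2}=2\Big(\frac{4000\,v}{|a|N}\Big)^2.$$

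Square (7), take expectations using $E\zeta^2\le1$, and add $P(\mathcal A^c)$. ∎

On $\mathcal A$, the quantity $|aD+Z|$ is at least $0.99|a|$ at $u=0$ and at most $0.41|a|$ for $|u|\ge3$. A maximizer of $\hat J_N$ is thus also a zero of $\hat h$ in $|u|\le3$, and it satisfies (7). This justifies Remark 4.

### 4.2 Proof of Theorem 1

It remains to evaluate Proposition 1 at $N=N_\theta$.

*Step 1.* The left side of the inequality in (2) lies between $N^3v_N$ and $2N^3v_N$, and its right side is $2N^3b_N$. By the minimality of $N$,

$$b_N\le2v_N,\qquad v_{N-1}\le2b_{N-1}. \tag{8}$$

Put $\kappa^2=1+\bar\sigma^2/(\underline\sigma^2N)$. We claim that (8) implies

$$c\,n(\bar\sigma\varepsilon)\le N\le C\,n(\underline\sigma\varepsilon),\qquad b_N+v_N\le C\kappa\,r(\bar\sigma\varepsilon). \tag{9}$$

Assumption (A) gives $\underline\sigma\varepsilon M^{\beta-1/2}\le v_M\le C\bar\sigma\varepsilon M^{\beta-1/2}$ for every $M$. With (8), this yields both bounds on $N$, and the lower one yields $b_N\le Cr(\bar\sigma\varepsilon)$. Next, the sum defining $v_{N-1}$ is at least $(N-1)\underline\sigma^2N^{2\beta}$. The sum defining $v_N$ has only two new terms, each at most $\bar\sigma^2(2N)^{2\beta}$. Hence $v_N\le C\kappa v_{N-1}\le C\kappa b_N$, which proves (9).

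*Step 2.* For small $\varepsilon$, (9) gives $\kappa\le2$ and $\ln N\le C\ell^2$. So (3), with $c$ large enough, implies the hypothesis of Proposition 1. The risk is then at most $C\,r(\bar\sigma\varepsilon)/(|a|\,n(\bar\sigma\varepsilon))$, which is (4).

For $\varepsilon_0<\varepsilon<1$, (9) bounds $N,b_N,v_N$ in terms of $\beta,s,L,\underline\sigma,\bar\sigma$. For a large $K$ depending on these parameters, the risk is then at most $K/|a|$. This follows from Proposition 1 if $|a|\ge K$, and is trivial otherwise. As $\varepsilon>\varepsilon_0$, this is (4) with a larger constant. ∎

### 4.3 Proof of Theorem 2

Here constants depend only on $\beta$. Write $\varphi=r(\bar\sigma\varepsilon\ell)$, $m=(|a|/(\bar\sigma\varepsilon))^{2/(2\beta-1)}$ and $x_j=m/N_j$. For small $\varepsilon$ we have $N_0\ge4$ and

$$\ln N_0\le C\ell^2,\qquad b_{N_j}\le\varphi,\qquad a^2/v_{N_j}^2\ge c\,x_j^{2\beta-1},\qquad x_0^{2\beta-1}\ge c\,\ell^2a^2/\varphi^2. \tag{10}$$

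By Lemma 2, there is an absolute $\eta>0$ with $|D(u)|\le1-\eta$ for $3/4\le|u|\le\pi N/2$.

Let $\tau$ be the first $j$ with $d(t_j,\theta)>\rho_j$. If there is none, then $\tilde\theta=\theta$. If $\tau=j\ge1$, then

$$d(\tilde\theta,\theta)\le\rho_{j-1}+\sum_{i\ge j-1}\rho_i=3\rho_{j-1}\le2/N_j.$$

Suppose that $\tau=j\ge0$, and let $u_j$ be the coordinate of $t_j$ for the window $N_j$. Then $|u_j|>3/4$. If $j\ge1$, then also $|u_j|\le2\pi N_j\rho_{j-1}=3$. The point $\theta$ belongs to the set on which $t_j$ maximizes $\hat J_{N_j}$, so (5) gives

$$\eta|a|\le|Z(0)|+|Z(u_j)|.$$

Take the constant in the hypothesis so large that $\varphi\le\eta|a|/12$. Lemma 1 then forces $\zeta\ge\eta|a|/(80v_{N_j})$, with $\zeta_*$ in place of $\zeta$ if $j=0$. By Markov's inequality and (10), for some $c_1>0$,

$$P(\tau=0)\le2N_0\,e^{-2c_1x_0^{2\beta-1}},\qquad P(\tau=j)\le2e^{-2c_1x_j^{2\beta-1}}\quad(j\ge1).$$

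Enlarging the constant in the hypothesis, we get $c_1x_0^{2\beta-1}\ge3\ln N_0$ from (10). Therefore

$$E\,d(\tilde\theta,\theta)^2\le8\sum_{j\ge0}N_j^{-2}e^{-c_1x_j^{2\beta-1}}=\frac8{m^2}\sum_{j\ge0}x_j^2e^{-c_1x_j^{2\beta-1}}\le\frac C{m^2}.$$

The last step holds because the terms are at most $C\min(x_j^2,x_j^{-2})$ and $x_{j+1}=x_j/2$. ∎

### 4.4 Proof of Theorem 3

For (i) and (ii) we compare the parameters $(\theta,g)=(0,0)$ and $(t,g)$, where $0<t\le1/2$. By Lemma 3 of the Appendix, $R_\theta^*\ge ct$ whenever

$$\Delta^2=\sum_{k\ge1}\frac{|a(e^{2\pi ikt}-1)+g_k|^2}{\varepsilon^2|\sigma_k|^2}\le C.$$

(i) Take

$$m=\lceil n(\underline\sigma\varepsilon)\rceil,\qquad t=\min\Big\{\frac12,\frac{Lm^{-s-3/2}}{2\pi|a|}\Big\},\qquad g_k=a(1-e^{2\pi ikt})\mathbf 1\{k\le m\}.$$

Then $\sum k^{2s}|g_k|^2\le(2\pi at)^2m^{2s+3}\le L^2$, and

$$\Delta^2\le\frac{(2\pi at)^2m^{3-2\beta}}{(2\beta-3)(\underline\sigma\varepsilon)^2}\le\frac1{2\beta-3}.$$

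For small $\varepsilon$ we have $m\le2n(\underline\sigma\varepsilon)$, so $t$ has the required order.

(ii) Take $g=0$. Then $\Delta^2\le C\delta^{-2}\sum_kk^{-2\beta}\min(k^2t^2,1)$. Splitting at $k=1/t$ bounds the sum by $Ct^{2\beta-1}$ if $\beta<3/2$, and by $Ct^2\ln t^{-1}$ if $\beta=3/2$. Choose $t=\delta^{2/(2\beta-1)}$ and $t=\delta/\sqrt{\ln\delta^{-1}}$, respectively.

(iii) By Lemma 4 of the Appendix, the mixtures over the arcs $[0,1/4]$ and $[1/2,3/4]$ are at total variation distance $o(1)$. The arcs are $1/4$ apart, so Lemma 3 gives $R_\theta^*\ge1/8-o(1)$. ∎

### 4.5 Proof of Theorem 4

Since $\max|D|=1$, (5) and Lemma 1 give

$$\big|\hat a_N-|a|\big|\le\max|Z|\le3b_N+20v_N\zeta_*.$$

By Jensen's inequality, $E\zeta_*^2\le\ln(2N)$. For small $\varepsilon$, the window $N=N_a$ satisfies (8), and hence (9), with $\varepsilon\ell$ in place of $\varepsilon$. So $b_N+\ell v_N\le Cr(\bar\sigma\varepsilon\ell)$ and $\ln(2N)\le C\ell^2$. This proves the upper bound.

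For the lower bound, apply Lemma 3 to pure noise ($a=0$, $g=0$) and to the mixture of Lemma 4 with $a=c\,r(\underline\sigma\varepsilon\ell)$. ∎

## Appendix

The two lemmas below are used only for the lower bounds.

**Lemma 3** (Le Cam). *Let $P_0,P_1$ be mixtures of laws of (1) over two parameter sets. Suppose that the estimated quantity ranges over sets $T_0,T_1$ on them, with $\operatorname{dist}(T_0,T_1)\ge\rho$. Then every estimator has maximal mean squared error at least*

$$\frac{\rho^2}4\int\min(dP_0,dP_1).$$

*For two single laws with means $\mu,\mu'$, the integral equals $2\Phi(-\Delta/2)$. Here $\Phi$ is the standard normal distribution function and $\Delta^2=\sum_k|\mu_k-\mu_k'|^2/(\varepsilon|\sigma_k|)^2$.*

*Proof.* Every estimate $\hat T$ satisfies $\operatorname{dist}(\hat T,T_0)^2+\operatorname{dist}(\hat T,T_1)^2\ge\rho^2/2$. Integrate this against $\frac12\min(dP_0,dP_1)$. For two single laws, $\ln(dP_1/dP_0)$ is $\mathcal N(-\Delta^2/2,\Delta^2)$ under $P_0$ and $\mathcal N(\Delta^2/2,\Delta^2)$ under $P_1$, which gives the formula. ∎

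**Lemma 4.** *Let $Q$ be the law of (1) with $a=0$, $g=0$. There is $c$ such that, for small $\varepsilon$ and $|a|\le c\,r(\underline\sigma\varepsilon\ell)$, one can choose $g^\theta\in G_s(L)$ with the following property. If $P$ is the mixture of the laws with parameters $(a,\theta,g^\theta)$, where $\theta$ is uniform on an arc of length $1/4$, then $\|P-Q\|_{TV}\to0$ as $\varepsilon\to0$, uniformly in $a$.*

*Proof.* Adding independent noise does not increase total variation, so we may assume $\sigma_k=\underline\sigma k^\beta$. Let

$$n=n(\underline\sigma\varepsilon\ell),\qquad m=\lfloor n\rfloor,\qquad g_k^\theta=-ae^{2\pi ik\theta}\mathbf 1\{k\le m\}.$$

Then $\sum k^{2s}|g_k^\theta|^2\le Ca^2n^{2s+1}\le L^2$ if $c\le1$ is small enough. For independent $\theta,\theta'$ uniform on the arc, the Gaussian likelihood ratio formula gives

$$E_Q\Big(\frac{dP}{dQ}\Big)^2=E\,e^{\Gamma(\theta-\theta')},\qquad\Gamma(t)=\sum_{k>m}w_k\cos2\pi kt,$$

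where $w_k=a^2/(\varepsilon\sigma_k)^2\le c^2\ell^2n^{2\beta-1}k^{-2\beta}$.

Since $\ln m\sim\ell^2/(\beta+s)$, a small $c$ ensures $\Gamma\le\Gamma(0)\le Cc^2\ell^2\le\frac14\ln m$. Since $w_k$ decreases, summation by parts gives $|\Gamma(t)|\le w_{m+1}/|\sin\pi t|$. This is at most $\ell^2/\sqrt m$ when $d(t,0)>m^{-1/2}$. The event $d(\theta,\theta')\le m^{-1/2}$ has probability at most $8m^{-1/2}$. By the Cauchy–Schwarz inequality,

$$\Big(E_Q\Big|\frac{dP}{dQ}-1\Big|\Big)^2\le E_Q\Big(\frac{dP}{dQ}\Big)^2-1\le8m^{-1/4}+e^{\ell^2/\sqrt m}-1\to0.\qquad∎$$
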